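\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Decay rates of transmission plates with a discontinuous\\ local Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
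\maketitle

\begin{abstract}
We study a clamped Kirchhoff plate in dimension $d\geq2$, made of a homogeneous elastic part and a Kelvin--Voigt part. The viscosity jumps across a smooth interface that does not meet the boundary. The corresponding beam is known to be exponentially stable. When the viscoelastic part surrounds the elastic one, we prove that strong solutions decay at least like $t^{-2}$ in the energy norm. In the plane this rate is exact if the elastic part is convex with positively curved boundary. For $d\geq3$, no such interface gives exponential stability. Dimension two is critical: for constant coefficients in each part and any shape of the interface, the mean decay rate of the oscillating modes converges to an explicit positive constant, proportional to the length of the interface divided by the elastic area.
\end{abstract}

\section{Introduction}
In a Kelvin--Voigt material the stress is the sum of an elastic term, proportional to the strain, and a viscous term, proportional to the strain rate. Inserting a piece of such a material in an elastic structure is a common passive way of removing vibrations.

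The insert also has a second effect. At high frequency the viscous term makes it very stiff, so its edge reflects most of the energy that it is meant to absorb. The long time behaviour of the structure depends on the balance between these two effects.

Let $\Omega\subset\R^{d}$, $d\geq2$, be a smooth bounded connected open set. A smooth compact hypersurface $\Sigma\subset\Omega$ without boundary divides it into two nonempty open sets $\Omega_{1}$ and $\Omega_{2}$, one on each side of $\Sigma$. None of $\Sigma$, $\Omega_1$, $\Omega_2$ needs to be connected. We put $\Gamma_{j}=\partial\Omega_{j}\cap\partial\Omega$ and denote by $n$ the unit normal, pointing out of $\Omega_{2}$ on $\Sigma$ and out of $\Omega$ on $\partial\Omega$. If $\Omega_{1}$ is viscoelastic and $\Omega_{2}$ is elastic, the transversal displacement of the clamped plate solves
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
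\ddot w_{1}+\dv\dv S_{1}=0,\quad S_{1}=q_{1}m(w_{1})+b\,m(\dot w_{1})&\text{in }\Omega_{1}\times(0,+\infty),\\
\ddot w_{2}+\dv\dv S_{2}=0,\quad S_{2}=q_{2}m(w_{2})&\text{in }\Omega_{2}\times(0,+\infty),\\
w_{1}=w_{2},\quad\partial_{n}w_{1}=\partial_{n}w_{2},\quad\mathcal{B}S_{1}=\mathcal{B}S_{2}&\text{on }\Sigma\times(0,+\infty),\\
w_{j}=\partial_{n}w_{j}=0&\text{on }\Gamma_{j}\times(0,+\infty),\\
w_{j}(\cdot,0)=w_{j}^{0},\quad\dot w_{j}(\cdot,0)=w_{j}^{1}&\text{in }\Omega_{j}.
\end{array}\right.
\end{equation}
Here $m(w)=\nu\Delta w\,I+(1-\nu)\nabla^{2}w$, where $0\leq\nu<1$ is the Poisson ratio, and
\[
\mathcal{B}S=\big(Sn\cdot n,\ n\cdot\dv S+\dv_{\Sigma}(Sn-(Sn\cdot n)n)\big)
\]
collects the bending moment and the shear force. Throughout the paper $q_{2}>0$ is constant, and $q_{1},b\in L^{\infty}(\Omega_{1})$ satisfy $q_{1},b\geq c_{0}>0$. Thus the viscosity is discontinuous across $\Sigma$.

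The energy and its dissipation are
\[
E(t)=\frac12\sum_{j=1}^{2}\int_{\Omega_{j}}\big(|\dot w_{j}|^{2}+q_{j}m(w_{j}):\nabla^{2}\overline{w}_{j}\big)\ud x,
\qquad
E'(t)=-\int_{\Omega_{1}}b\,m(\dot w_{1}):\nabla^{2}\overline{\dot w}_{1}\ud x .
\]
All decay rates below are rates for $E^{1/2}$. In one dimension, K.~Liu and Z.~Liu~\cite{LL} found that such a damping stabilizes the transversal motion of a beam exponentially, but not its longitudinal motion. The latter decays like $t^{-2}$~\cite{LR}. Hassine~\cite{H1} extended both results to transmission beams, and his paper is our starting point. The transversal semigroup is now known to be even of Gevrey class~\cite{SM}; see also~\cite{GML}.

This raises a question. Is the good behaviour of the transversal motion a property of bending, or only a property of dimension one?

For plates with a discontinuous local Kelvin--Voigt damping, the decay estimates known to us are logarithmic~\cite{H2,HH}. Localized structural damping is better understood; see~\cite{AHT} and its references. For the wave equation with a rough Kelvin--Voigt damping, logarithmic decay is proved in~\cite{AHR,B}, and the rate $t^{-1/2}$ is proved under geometric control in~\cite{B}. The closest result is that of Burq and Sun~\cite{BS}. They obtain the rate $t^{-1}$ for waves in a region surrounded by a piecewise smooth damping, and they show that it is optimal for a ball.

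We prove the following.
\begin{itemize}
\item If $\Omega_{1}$ surrounds $\Omega_{2}$, or more generally under condition~\eqref{geo}, strong solutions decay at least like $t^{-2}$ (Theorem~\ref{upper}). No relation between $q_{1}$ and $q_{2}$ is required.
\item For $d=2$ the decay is no faster than $t^{-2}$ if a component of $\Sigma$ has positive curvature as seen from $\Omega_{2}$. For $d\geq3$, system~\eqref{sys} is never exponentially stable, and for $d\geq5$ it never decays faster than $t^{-2}$ (Theorem~\ref{lower}).
\item For $d=2$ and constant $q_{1}$ and $b$, with no further geometric condition, the mean decay rate of the oscillating modes converges to
\[
2\sqrt2\,c_{\nu}\,\frac{q_{2}^{3/4}}{\sqrt b}\,\frac{|\Sigma|}{|\Omega_{2}|},
\]
where $c_{\nu}>0$ is explicit (Theorem~\ref{mean}). So the plate keeps a positive decay rate on average, even when it is not exponentially stable. This rate decreases as the viscosity grows.
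\end{itemize}
We do not decide whether some planar plate with a nonconvex elastic part is exponentially stable.

The following heuristic, which is not used in the proofs, explains the role of the dimension. At frequency $\lambda$ the wave number is of order $\lambda^{1/2}$ in $\Omega_{2}$ and $\lambda^{1/4}$ in $\Omega_{1}$. Waves that meet $\Sigma$ within an angle $\lambda^{-1/4}$ of the normal behave as in a beam and are damped at the rate $\lambda^{1/4}$. Waves with a fixed oblique incidence are damped only at the rate $\lambda^{-1/2}$. The first kind make up a fraction $\lambda^{-(d-1)/4}$ of all waves, so they contribute $\lambda^{(2-d)/4}$ to the mean.

The formula for the mean has the form of Sabine's law in room acoustics. Averaging theorems for decay rates were proved by Sj\"ostrand~\cite{S} for viscous damping, and Sabine-type bounds for transmission resonances by Galkowski~\cite{G}.

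For the upper bound we use the frequency domain criterion of Borichev and Tomilov~\cite{BT} and the multiplier identity for the clamped plate~\cite{L}. The lower bounds come from a duality argument, applied to an average of eigenfunctions or to whispering gallery modes, which we construct by the classical boundary layer method~\cite{BB}. The mean is computed from a perturbation determinant on the interface.

Section~\ref{s2} contains the well-posedness, the polynomial decay and the lower bounds. Section~\ref{s3} is devoted to the mean decay rate.

\section{Uniform decay}\label{s2}
Let $V=H_{0}^{2}(\Omega)$, let $q=q_{j}$ on $\Omega_{j}$, and set
\[
\fa(w,\varphi)=\int_{\Omega}q\,m(w):\nabla^{2}\overline\varphi\ud x,\qquad
\fb(w,\varphi)=\int_{\Omega_{1}}b\,m(w):\nabla^{2}\overline\varphi\ud x .
\]
Note that $m(w):\nabla^{2}\overline w\geq(1-\nu)|\nabla^{2}w|^{2}$. For scalar functions, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^{2}$ norm and product. We equip $\cH=V\times L^{2}(\Omega)$ with the norm $\|(w,v)\|^{2}=\fa(w,w)+\|v\|^{2}$. Extending $b$ by zero, we define
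\[
\cA(w,v)=\big(v,-\dv\dv(q\,m(w)+b\,m(v))\big),\qquad
\cD(\cA)=\{(w,v)\in V\times V:\cA(w,v)\in\cH\}.
\]
System~\eqref{sys} is the equation $\dot U=\cA U$. The change of time $t\mapsto\sqrt{q_{2}}\,t$ replaces $(q_{1},q_{2},b)$ by $(q_{1}/q_{2},1,b/\sqrt{q_{2}})$ and divides the eigenvalues by $\sqrt{q_{2}}$. We therefore take $q_{2}=1$ in all proofs.

\begin{pro}\label{wp}
The operator $\cA$ generates a contraction semigroup on $\cH$, and its spectrum does not meet $i\R$. Its nonreal spectrum consists of isolated eigenvalues of finite algebraic multiplicity.
\end{pro}
\begin{proof}
We have $\re\langle\cA(w,v),(w,v)\rangle=-\fb(v,v)$. Let $P(\mu):V\to V'$ be the operator of the form $\fa+\mu\fb+\mu^{2}(\cdot,\cdot)$. The equation $(\mu-\cA)(w,v)=(f,g)$ is equivalent to
\[
v=\mu w-f,\qquad P(\mu)w=g+\mu f+\fb(f,\cdot).
\]
For $\mu\notin(-\infty,0)$, the form $\fa+\mu\fb$ is coercive after multiplication by a unimodular constant. So $P(\mu)$ is Fredholm of index zero there, and it is invertible for $\mu\geq0$. The Lumer--Phillips theorem and the analytic Fredholm theorem give the generation property and the last assertion. The map $(w_{l})\mapsto(w_{l},\mu w_{l}+w_{l-1})$ identifies the Jordan chains of $P$ and of $\cA$, so their multiplicities agree.

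Suppose that $P(i\lambda)w=0$ with $\lambda\in\R\setminus\{0\}$. Then $\fb(w,w)=0$, so $\nabla^{2}w=0$ in $\Omega_{1}$, and the equation gives $w=0$ there. Hence $\Delta^{2}w=\lambda^{2}w$ in all of $\Omega$, and $w=0$ by analyticity.
\end{proof}

We need norms with a parameter $\tau\geq1$:
\[
\|\varphi\|_{s,\tau,O}=\|\varphi\|_{H^{s}(O)}+\tau^{s}\|\varphi\|_{L^{2}(O)},\qquad
|g|_{s,\tau}=\|(\tau^{2}-\Delta_{\Sigma})^{s/2}g\|_{L^{2}(\Sigma)}.
\]
We omit the open set $O$ when it is clear. Let $X_{\tau}$ be $H^{3/2}(\Sigma)\times H^{1/2}(\Sigma)$ with $\|g\|_{X_{\tau}}^{2}=|g_{0}|_{3/2,\tau}^{2}+|g_{1}|_{1/2,\tau}^{2}$. Let $X_{\tau}'$ be its dual for the $L^{2}(\Sigma)$ pairing, and write $\st\varphi=(\varphi,\partial_{n}\varphi)|_{\Sigma}$. The trace theorem gives, uniformly in $\tau$,
\begin{equation}\label{trace}
|\partial^{\gamma}\varphi|_{s-|\gamma|-1/2,\tau}\leq C\|\varphi\|_{s,\tau,\Omega_{j}}\quad(s\geq|\gamma|+1),
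\qquad\|L_{\tau}g\|_{2,\tau,\Omega}\leq C\|g\|_{X_{\tau}},
\end{equation}
where $L_{\tau}:X_{\tau}\to V$ is a suitable right inverse of $\st$.

Let $A=\Delta^{2}$, with domain $H^{4}(\Omega_{2})\cap H_{0}^{2}(\Omega_{2})$, be the operator of the elastic part clamped along its whole boundary. Let $(\phi_{l})$ be an orthonormal basis with $A\phi_{l}=\lambda_{l}^{2}\phi_{l}$ and $\lambda_l>0$. Let $E_{k}$ be the span of the $\phi_{l}$ with $\lambda_{l}^{2}\leq2k^{4}$. Weyl's law and elliptic regularity~\cite{A} give
\begin{gather}
\#\{l:\lambda_{l}\leq\Lambda\}\sim(2\pi)^{-d}|B(0,1)|\,|\Omega_{2}|\,\Lambda^{d/2},\label{weyl}\\
\|u\|_{s,k}\leq C_{s}k^{s}\|u\|\qquad(u\in E_{k},\ s\geq0,\ k\geq 1).\label{bern}
\end{gather}
Finally, put
\[
Q_{j}^{\zeta}(u,\varphi)=\int_{\Omega_{j}}\big(m(u):\nabla^{2}\overline\varphi+\zeta u\overline\varphi\big)\ud x,
\qquad\sr u=(-\partial_{n}\Delta u,\Delta u)|_{\Sigma}.
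\]
For $u\in H_{0}^{2}(\Omega_{2})$ we have $Q_{2}^{0}(u,\varphi)=(\Delta u,\Delta\varphi)$, by density of test functions. Green's formula therefore reads
\begin{equation}\label{green}
Q_{2}^{\zeta}(u,\varphi)=((A+\zeta)u,\varphi)+\langle\sr u,\st\varphi\rangle,\qquad u\in\cD(A),\ \varphi\in V.
\end{equation}
Functions of $H_{0}^{2}(\Omega_{2})$ are always extended by zero to $\Omega$.

For the next theorem we assume that
\begin{equation}\label{geo}
\text{there is }x_{0}\in\R^{d}\text{ such that }(x-x_{0})\cdot n\leq0\text{ on }\Gamma_{2}.
\end{equation}
This holds for every shape of $\Omega_{2}$ when the viscoelastic part surrounds the elastic one, that is, when $\Gamma_{2}=\emptyset$.

\begin{thm}\label{upper}
Under~\eqref{geo}, there is $C>0$ such that
\[
\|(i\lambda-\cA)^{-1}\|\leq C(1+|\lambda|)^{1/2}\quad(\lambda\in\R),\qquad
\|e^{t\cA}\cA^{-1}\|\leq\frac{C}{(1+t)^{2}}\quad(t\geq0).
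\]
\end{thm}
\begin{proof}
For a bounded semigroup on a Hilbert space with no spectrum on $i\R$, the bound $O(|\lambda|^{a})$ on the resolvent, $a>0$, is equivalent to the bound $O(t^{-1/a})$ on $e^{t\cA}\cA^{-1}$~\cite[Theorem 2.4]{BT}. By Proposition~\ref{wp} and complex conjugation, it is enough to bound the resolvent for $\lambda\geq1$. Write
\[
\lambda=k^{2}=\kappa^{4},\qquad(i\lambda-\cA)U=F,\qquad U=(w,v),\qquad F=(f,g),
\]
and set $\delta=\|F\|^{1/2}\|U\|^{1/2}+\|F\|$. The equation means that
\begin{equation}\label{res}
i\lambda w-v=f,\qquad i\lambda(v,\varphi)+\fa(w,\varphi)+\fb(v,\varphi)=(g,\varphi)\quad(\varphi\in V).
\end{equation}
We use one lemma for each material. The first is the plate version of \cite[Lemma 2.1]{BS} and does not require~\eqref{geo}.

\begin{lem}\label{visc}
We have $\|v\|_{2,\kappa,\Omega_{1}}\leq C\delta$.
\end{lem}
\begin{proof}
Since $\fb(v,v)=\re\langle F,U\rangle$, we have $\|\nabla^{2}v\|_{L^{2}(\Omega_{1})}\leq C\delta$. The same bound holds for $w=(v+f)/i\lambda$. Taking $\varphi\in H_{0}^{2}(\Omega_{1})$ in~\eqref{res} gives $\lambda\|v\|_{H^{-2}(\Omega_{1})}\leq C\delta$. The interpolation inequality $\|v\|_{L^{2}}^{2}\leq C\|v\|_{H^{2}}\|v\|_{H^{-2}}$ on $\Omega_{1}$ \cite[Chapter 1, \S12]{LM} then yields
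\[
\lambda\|v\|_{L^{2}(\Omega_{1})}^{2}\leq C\delta\big(\delta+\|v\|_{L^{2}(\Omega_{1})}\big).
\]
Hence $\kappa^{2}\|v\|_{L^{2}(\Omega_{1})}\leq C\delta$.
\end{proof}

\begin{lem}\label{obs}
Under~\eqref{geo}, every $u\in E_{k}$ satisfies
\[
k^{2}\|u\|\leq C\big(k^{1/2}|\Delta u|_{-1/2,k}+k^{-1}\|(A-k^{4})u\|\big).
\]
\end{lem}
\begin{proof}
Put $h=(A-k^{4})u\in E_{k}$ and $B=k^{2}\|u\|+k^{-1}\|h\|$. Any $\phi\in\cD(A)$ satisfies $\nabla^{2}\phi=\Delta\phi\,n\otimes n$ on $\partial\Omega_{2}$. For a smooth real vector field $Y$, integration by parts then gives
\begin{equation}\label{rellich}
\begin{split}
\frac12\int_{\partial\Omega_{2}}(Y\cdot n)|\Delta\phi|^{2}={}&\re(\Delta\phi,[\Delta,Y]\phi)+\frac12\int_{\Omega_{2}}\dv Y\,\big(k^{4}|\phi|^{2}-|\Delta\phi|^{2}\big)\\
&-\re((A-k^{4})\phi,Y\phi).
\end{split}
\end{equation}
Take $\phi=u$ and $Y=x-x_{0}$, so that $[\Delta,Y]=2\Delta$. Using $\|\Delta u\|^{2}=k^{4}\|u\|^{2}+(h,u)$, \eqref{bern} and~\eqref{geo}, we get $k^{4}\|u\|^{2}\leq C\|\Delta u\|_{L^{2}(\Sigma)}^{2}+Ck\|h\|\|u\|$. Thus
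\begin{equation}\label{o1}
B\leq C\big(\|\Delta u\|_{L^{2}(\Sigma)}+k^{-1}\|h\|\big).
\end{equation}

Next take $Y=n$ on $\partial\Omega_{2}$ in~\eqref{rellich}. For all $\phi\in\cD(A)$ this gives
\begin{equation}\label{hidden}
\|\Delta\phi\|_{L^{2}(\Sigma)}\leq C\big(\|\phi\|_{2,k}+k^{-1}\|(A-k^{4})\phi\|\big).
\end{equation}
In particular $\|\Delta u\|_{L^{2}(\Sigma)}\leq CB$. Let $T$ be a smooth vector field tangent to $\partial\Omega_{2}$. Both $Tu$ and its gradient vanish on $\partial\Omega_{2}$, so $Tu\in\cD(A)$. The commutator $[\Delta^{2},T]$ has order four, and~\eqref{bern} gives
\[
\|Tu\|_{2,k}\leq Ck^{3}\|u\|,\qquad\|(A-k^{4})Tu\|\leq C\big(k\|h\|+k^{4}\|u\|\big).
\]
By~\eqref{hidden}, $\|\Delta Tu\|_{L^{2}(\Sigma)}\leq CkB$. Also $|[\Delta,T]u|\leq C|\Delta u|$ pointwise on $\Sigma$. Finitely many such fields span the tangent spaces of $\Sigma$, so $|\Delta u|_{1,k}\leq CkB$. By interpolation,
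\[
\|\Delta u\|_{L^{2}(\Sigma)}\leq|\Delta u|_{-1/2,k}^{2/3}\,|\Delta u|_{1,k}^{1/3}\leq C\big(k^{1/2}|\Delta u|_{-1/2,k}\big)^{2/3}B^{1/3}.
\]
We insert this in~\eqref{o1} and conclude by Young's inequality.
\end{proof}

We return to the theorem. Let $\widetilde w=v/i\lambda$. Lemma~\ref{visc} and~\eqref{trace} give
\begin{equation}\label{small}
\|\widetilde w\|_{2,k,\Omega_{1}}+\|L_{k}\st\widetilde w\|_{2,k,\Omega}\leq Ck^{-1}\delta .
\end{equation}
By~\eqref{res},
\[
\fa(\widetilde w,\varphi)-\lambda^{2}(\widetilde w,\varphi)+\fb(v,\varphi)=(g,\varphi)-(i\lambda)^{-1}\fa(f,\varphi),
\]
and the right side is at most $Ck^{-2}\delta\|\varphi\|_{2,k}$ in modulus. Let $w^{\flat}\in H_{0}^{2}(\Omega_{2})$ be the restriction of $\widetilde w-L_{k}\st\widetilde w$ to $\Omega_{2}$, and write $Q=Q_{2}^{-\lambda^{2}}$. In view of~\eqref{small},
\begin{equation}\label{flat}
|Q(w^{\flat},\varphi)+\fb(v,\varphi)|\leq Ck^{-1}\delta\|\varphi\|_{2,k}\qquad(\varphi\in V).
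\end{equation}
The term $\fb(v,\varphi)$ vanishes when $\varphi\in H_{0}^{2}(\Omega_{2})$.

Split $w^{\flat}=u+u^{\perp}$, where $u$ is the orthogonal projection of $w^{\flat}$ on $E_{k}$, and let $h=(A-k^{4})u$. By the spectral theorem,
\[
Q(w^{\flat},u^{\perp})=Q(u^{\perp},u^{\perp})\geq c\|u^{\perp}\|_{2,k}^{2},\qquad Q(w^{\flat},h)=\|h\|^{2}.
\]
So~\eqref{flat} and~\eqref{bern} imply
\begin{equation}\label{split}
\|u^{\perp}\|_{2,k}\leq Ck^{-1}\delta,\qquad\|h\|\leq Ck\delta .
\end{equation}
For arbitrary $\varphi\in V$, \eqref{green}, \eqref{flat} and~\eqref{split} now give
\[
|\langle\sr u,\st\varphi\rangle|=|Q(w^{\flat},\varphi)-Q(u^{\perp},\varphi)-(h,\varphi)|\leq C\delta\|\varphi\|_{2,k}.
\]
Taking $\varphi$ in the range of $L_{k}$, we find $\|\sr u\|_{X_{k}'}\leq C\delta$, and in particular $|\Delta u|_{-1/2,k}\leq C\delta$. Lemma~\ref{obs} yields $k^{2}\|u\|\leq Ck^{1/2}\delta$. Together with \eqref{bern}, \eqref{small} and~\eqref{split}, this shows that
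\[
\|U\|\leq C\big(\|\widetilde w\|_{2,k}+\|F\|\big)\leq Ck^{1/2}\big(\|F\|^{1/2}\|U\|^{1/2}+\|F\|\big).
\]
Hence $\|U\|\leq Ck\|F\|=C\lambda^{1/2}\|F\|$.
\end{proof}

We turn to sharpness, and no longer assume~\eqref{geo}. When $d=2$, we call a component of $\partial\Omega_{2}$ \emph{convex} if its curvature vector never vanishes and points into $\Omega_{2}$.

\begin{thm}\label{lower}
The following bounds hold for all large $t$, with positive constants.
\begin{enumerate}
\item[(a)] If $d\geq3$, then for every interface $\Sigma$ as above,
\[
\|e^{t\cA}\cA^{-1}\|\geq
\begin{cases}
c\,t^{-4}&\text{if }d=3,\\
c\,(t\log t)^{-2}&\text{if }d=4,\\
c\,t^{-2}&\text{if }d\geq5.
\end{cases}
\]
\item[(b)] If $d=2$ and $\Sigma$ has a convex component, then $\|e^{t\cA}\cA^{-1}\|\geq c\,t^{-2}$.
\item[(c)] If $d=2$ and $\Gamma_{2}$ has a convex component, then $\|e^{t\cA}\cA^{-1}\|\geq c_{a}t^{-a}$ for every $a>0$.
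\end{enumerate}
In each case the semigroup is not exponentially stable.
\end{thm}

In particular, a planar plate bounded by one curve of positive curvature is polynomially stable if and only if its viscoelastic part surrounds its elastic part.

\begin{proof}
Suppose that $\|(i\lambda-\cA)^{-1}\|\geq R\geq1$ for some $\lambda\in[\Lambda,2\Lambda]$, where $\Lambda\geq1$. Choose a unit vector $U\in\cD(\cA)$ with $\|(i\lambda-\cA)U\|\leq2/R$. Then $\|\cA U\|\leq4\Lambda$, and $\|e^{t\cA}U\|\geq1-2t/R$ by Duhamel's formula. Therefore
\begin{equation}\label{time}
\|e^{t\cA}\cA^{-1}\|\geq\frac1{8\Lambda}\qquad\text{for }0\leq t\leq R/4.
\end{equation}
The next lemma bounds the resolvent from below using only the clamped elastic part.

\begin{lem}\label{dual}
Let $\lambda=\kappa^{4}\geq1$, and let $\phi\in\cD(A)$ satisfy $\lambda\|\phi\|=1$. Then
\[
\big(1+\|(i\lambda-\cA)^{-1}\|\big)\big(\|(A-\lambda^{2})\phi\|+\|\sr\phi\|_{X_{\kappa}'}^{2}\big)\geq c .
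\]
\end{lem}
\begin{proof}
Solve~\eqref{res} with $F=(0,\lambda\phi)$, so that $\|F\|=1$ and $v=i\lambda w$. The choice $\varphi=\phi$ gives $Q_{2}^{-\lambda^{2}}(w,\phi)=\lambda^{-1}$. By~\eqref{green}, \eqref{trace} and Lemma~\ref{visc},
\[
1=\big|((A-\lambda^{2})\phi,v)+\langle\sr\phi,\st v\rangle\big|\leq\|(A-\lambda^{2})\phi\|\,\|U\|+C\|\sr\phi\|_{X_{\kappa}'}\big(1+\|U\|^{1/2}\big).
\]
The last term is at most $\frac12+C\|\sr\phi\|_{X_{\kappa}'}^{2}(1+\|U\|)$.
\end{proof}

\emph{Proof of (a).} Let $\Lambda=k^{2}=\kappa^{4}$ be large. By~\eqref{trace} and~\eqref{bern}, every $u\in E_{k}$ satisfies
\[
|\partial_{n}\Delta u|_{d-3/2,k}+|\Delta u|_{d-1/2,k}\leq Ck^{d+2}\|u\|.
\]
The embedding of $H^{d-3/2}(\Sigma)\times H^{d-1/2}(\Sigma)$, with these norms, into $X_{\kappa}'$ is diagonal in an eigenbasis of $-\Delta_{\Sigma}$. Denote the eigenvalues by $\eta^{2}$, with $\eta\geq0$. The Hilbert--Schmidt norm of $\sr:E_{k}\to X_{\kappa}'$ thus obeys
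\[
k^{-4}\sum_{\phi_{l}\in E_{k}}\|\sr\phi_{l}\|_{X_{\kappa}'}^{2}
\leq C\sum_{\eta}\Big(\frac{k^{2}+\eta^{2}}{\kappa^{2}+\eta^{2}}\Big)^{3/2}\Big(1+\frac{\eta^{2}}{k^{2}}\Big)^{-d}
\leq Ck^{3}\sum_{\eta\leq k}(\kappa+\eta)^{-3}+Ck^{d-1}.
\]
We have used $\#\{\eta\leq r\}\leq C(1+r)^{d-1}$. By the same bound, the right side is at most $Ck^{d}/R_{d}$, where
\[
R_{3}=k^{1/2},\qquad R_{4}=k/\log k,\qquad R_{d}=k\quad(d\geq5).
\]
By~\eqref{weyl}, at least $ck^{d}$ of the $\lambda_{l}$ lie in $[\Lambda,\sqrt2\Lambda]$. For one of them, $\phi=\phi_{l}/\lambda_{l}$ satisfies $\|\sr\phi\|_{X_{\kappa}'}^{2}\leq C/R_{d}$. Since $\lambda_l^{1/4}$ and $\kappa$ are comparable, Lemma~\ref{dual} gives $\|(i\lambda_{l}-\cA)^{-1}\|\geq cR_{d}$. Now (a) follows from~\eqref{time}.

\emph{Proof of (b) and (c).} Let $\Sigma_{0}$ be a convex component of $\partial\Omega_{2}$, with length $\ell$, arclength $s$ and curvature $\rho(s)>0$. If $y$ is the distance to $\Sigma_{0}$ in $\Omega_{2}$, then near $\Sigma_0$
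\[
\Delta=J^{-1}\partial_{y}J\partial_{y}+(J^{-1}\partial_{s})^{2},\qquad J=1-\rho y .
\]
For small $\ep>0$ with $\ep^{-3}\in(2\pi/\ell)\mathbb{N}$, we look for formal series
\begin{gather*}
\Phi=\ep^{-3}\Big(s+\sum_{j\geq2}\ep^{j}\int_{0}^{s}\theta_{j}\Big),\qquad
\omega=\ep^{-6}\Big(1+\sum_{j\geq2}\ep^{j}\omega_{j}\Big),\\
Z=\sum_{j\geq0}\ep^{j}Z_{j}(s,\xi),\quad\xi=y/\ep^{2},\qquad
Y=\sum_{j\geq0}\ep^{j}Y_{j}(s,\xi'),\quad\xi'=y/\ep^{3}.
\end{gather*}
The $\omega_{j}$ are complex numbers. The $\theta_{j}$ are smooth complex functions on $\Sigma_{0}$ with mean zero, so $e^{i\Phi}$ is periodic. The function $e_{j}=\omega_{j}-2\theta_{j}$ can be prescribed freely, and it determines both $\omega_{j}$ and $\theta_{j}$. We require that
\[
(\Delta+\omega)(e^{i\Phi}Z)=0,\qquad(\Delta-\omega)(e^{i\Phi}Y)=0,
\]
and that $Z+\ep Y$ and its normal derivative vanish at $y=0$. Expanding in powers of $\ep$, with $\mathcal L=\partial_{\xi}^{2}-2\rho\xi+e_{2}$, we obtain $\mathcal LZ_{0}=0$, $Z_{0}(s,0)=0$, and
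\begin{align}
\mathcal LZ_{j}&=-e_{j+2}Z_{0}+F_{j},&Z_{j}(s,0)&=-Y_{j-1}(s,0)&&(j\geq1),\label{wkb1}\\
(\partial_{\xi'}^{2}-2)Y_{j}&=F_{j}',&\partial_{\xi'}Y_{j}(s,0)&=-\partial_{\xi}Z_{j}(s,0)&&(j\geq0).\label{wkb2}
\end{align}
Here $F_{j}$ and $F_{j}'$ result from applying differential operators to $Z_{0},\dots,Z_{j-1}$ and to $Y_{0},\dots,Y_{j-1}$, respectively. The coefficients of these operators are smooth in $s$, polynomial in $\xi$ or $\xi'$, and depend only on $\rho,e_{2},\dots,e_{j+1}$.

Let $-a_{0}$ be the first zero of the Airy function. We take
\[
Z_{0}=\mathrm{Ai}\big((2\rho)^{1/3}\xi-a_{0}\big),\qquad e_{2}=a_{0}(2\rho)^{2/3}.
\]
After a dilation in $\xi$, $\mathcal L$ is a multiple of a fixed Airy operator. With the Dirichlet condition at $\xi=0$ it is selfadjoint, has compact resolvent, and its kernel is spanned by $Z_{0}$. By the Fredholm alternative, \eqref{wkb1} is solvable for exactly one $e_{j+2}(s)$, which is smooth in $s$. The solution orthogonal to $Z_{0}$ is smooth, and rapidly decreasing in $\xi$ with all its derivatives. Then~\eqref{wkb2} has a solution equal to $e^{-\sqrt2\xi'}$ times a polynomial in $\xi'$. This determines all terms by induction.

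Fix $N\geq12$. Truncate $Z,Y$ at $j=N$ and $\Phi,\omega$ at $j=N+2$. With a cutoff $\chi$ equal to $1$ near $y=0$, set
\[
\phi=\chi(y)\,e^{i\Phi}\big(Z+\ep Y-\ep^{N+1}Y_{N}(s,0)\big).
\]
The clamped conditions hold exactly, so $\phi\in\cD(A)$. As $\theta_{2}$ is real, $\im\Phi$ is bounded, and therefore $\|\phi\|\asymp\ep$. The factorization $\Delta^{2}-\omega^{2}=(\Delta-\omega)(\Delta+\omega)$ gives
\[
\|(A-\omega^{2})\phi\|\leq C\ep^{N-11}\leq C\ep^{N-12}\|\phi\|.
\]
Since $A$ is selfadjoint, $|\im(\omega^{2})|\leq C\ep^{N-12}$. Put $\lambda=(\re(\omega^{2}))^{1/2}\sim\ep^{-6}$, and divide $\phi$ by $\lambda\|\phi\|\asymp\ep^{-5}$. Then
\begin{equation}\label{qm}
\lambda\|\phi\|=1,\qquad\|(A-\lambda^{2})\phi\|\leq C\ep^{N-6}.
\end{equation}
Every interval $[\Lambda,2\Lambda]$ with $\Lambda$ large contains such a $\lambda$. If $\Sigma_{0}\subset\Gamma_{2}$, then $\sr\phi=0$. As $N$ is arbitrary, Lemma~\ref{dual} and~\eqref{time} give (c).

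Suppose that $\Sigma_{0}\subset\Sigma$. On $\Sigma_{0}$ we have $\Delta\phi=\partial_{y}^{2}\phi$ and $\partial_{y}\Delta\phi=\partial_{y}^{3}\phi-\rho\,\partial_{y}^{2}\phi$. Hence
\[
\sr\phi=e^{is/\ep^{3}}(\ep^{-3}\psi_{0},\psi_{1}),\qquad|\partial_{s}^{j}\psi_{0}|+|\partial_{s}^{j}\psi_{1}|\leq C_{j}\ep^{-j}\quad(j\geq0).
\]
The part of $\sr\phi$ with frequencies at most $\ep^{-3}/2$ in modulus is therefore $O(\ep^{\infty})$ in $L^{2}$. It follows that $\|\sr\phi\|_{X_{\kappa}'}^{2}\leq C\ep^{3}$. By~\eqref{qm} and Lemma~\ref{dual}, $\|(i\lambda-\cA)^{-1}\|\geq c\lambda^{1/2}$, and~\eqref{time} gives (b).
\end{proof}

\section{Mean decay}\label{s3}
In this section $d=2$, and $q_{1}$ and $b$ are constant. Condition~\eqref{geo} is not assumed. Let $\mathcal S$ be the family of eigenvalues $\mu$ of $\cA$ with $|\re\mu|\leq\im\mu$, repeated according to algebraic multiplicity. These are the oscillating modes, and $-\re\mu>0$ is the decay rate of the mode. By Proposition~\ref{wp},
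\[
\mathcal S(\Lambda)=\{\mu\in\mathcal S:\im\mu\leq\Lambda\}
\]
is finite. We write $|\Sigma|$ for the length of $\Sigma$ and $|\Omega_{2}|$ for the area of $\Omega_{2}$, and define
\begin{equation}\label{cnu}
c_{\nu}=\frac2\pi\int_{0}^{\pi/2}\frac{2-\sin^{2}\vartheta}{4-4\nu\sin^{2}\vartheta-(1-\nu)^{2}\sin^{4}\vartheta}\ud\vartheta .
\end{equation}
This constant equals $1/\sqrt6$ for $\nu=0$ and is about $0.462$ for $\nu=0.3$. It is known in structural acoustics as the normalized mobility of the free edge of a half-plane plate~\cite{K}.

\begin{thm}\label{mean}
Let $d=2$ and let $q_{1}$ and $b$ be constant. As $\Lambda\to+\infty$,
\[
\#\mathcal S(\Lambda)\sim\frac{|\Omega_{2}|}{4\pi\sqrt{q_{2}}}\,\Lambda,
\qquad
\frac1{\#\mathcal S(\Lambda)}\sum_{\mu\in\mathcal S(\Lambda)}(-\re\mu)\longrightarrow
\gamma_{*}:=2\sqrt2\,c_{\nu}\,\frac{q_{2}^{3/4}}{\sqrt b}\,\frac{|\Sigma|}{|\Omega_{2}|}.
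\]
Consequently, a bound $\|e^{t\cA}\|\leq Ce^{-\gamma t}$ is impossible for $\gamma>\gamma_{*}$. Moreover the semigroup is not eventually norm continuous, so it is neither eventually differentiable nor of Gevrey class.
\end{thm}
\begin{proof}
We reduce the eigenvalue problem to the interface. Let $\zeta\in\mathbb{C}\setminus(-\infty,0]$ and $g\in X_{1}$. Let $u\in H^{2}(\Omega_{j})$ be the solution of $(\Delta^{2}+\zeta)u=0$ that is clamped on $\Gamma_{j}$ and satisfies $\st u=g$. Define the Dirichlet-to-Neumann operator by
\[
\langle N_{j}(\zeta)g,\st\varphi\rangle=Q_{j}^{\zeta}(u,\varphi)\qquad(\varphi\in V).
\]
On a component of $\Sigma$ of length $\ell$ we use the normalized Fourier modes $\ell^{-1/2}e^{i\eta s}$, $\eta\in(2\pi/\ell)\mathbb{Z}$. Sums over $\eta$ run over all components, and all powers are principal. Put
\[
r_{\pm}=(\eta^{2}\pm i\zeta^{1/2})^{1/2},\qquad p=r_{+}r_{-},\qquad\sigma=r_{+}+r_{-},
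\]
so that $p^{2}=\eta^{4}+\zeta$ and $\sigma^{2}=2\eta^{2}+2p$. Let $N_{j}^{0}(\zeta)$ be the Fourier multiplier with symbol
\begin{equation}\label{symbol}
N_{j}^{0}(\zeta,\eta)=
\begin{pmatrix}\sigma p&\pm(p+\nu\eta^{2})\\ \pm(p+\nu\eta^{2})&\sigma\end{pmatrix}.
\end{equation}
The sign is $+$ for $j=1$ and $-$ for $j=2$. Rows and columns are numbered $0$ and $1$.

\begin{lem}\label{dtn}
Fix $\ep>0$. Let $|\arg\zeta|\leq\pi-\ep$ and $\tau=|\zeta|^{1/4}\geq1$. Then $N_{j}^{0}(\zeta):X_{\tau}\to X_{\tau}'$ and its inverse are uniformly bounded, and
\[
\|N_{j}(\zeta)-N_{j}^{0}(\zeta)\|_{X_{\tau}\to X_{\tau}'}\leq C\tau^{-1}.
\]
\end{lem}
\begin{proof}
Let $y$ be the distance to $\Sigma$ in $\Omega_{j}$. Let $\widehat Q$ be the form $Q_{j}^{\zeta}$ written on the flat cylinder $\Sigma\times(0,+\infty)$, with $(s,y)$ treated as Cartesian coordinates. For both forms, the modulus of the value at $(u,u)$ is at least $c\|u\|_{2,\tau}^{2}$.

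Let $u^{0}$ be the decaying solution on the cylinder with trace $g$. Each of its Fourier coefficients solves $u''+\sigma u'+pu=0$. For this mode, integration by parts reduces $\widehat Q(u^{0},\varphi)$ to the value at $y=0$ of
\[
\big(u'''-(2-\nu)\eta^{2}u'\big)\overline\varphi+\big(\nu\eta^{2}u-u''\big)\overline\varphi{}'
=\big(\sigma pu+(p+\nu\eta^{2})u'\big)\overline\varphi+\big((p+\nu\eta^{2})u+\sigma u'\big)\overline\varphi{}' .
\]
Thus $\widehat Q(u^{0},\varphi)=\langle N_{j}^{0}(\zeta)g,\st\varphi\rangle$. Both $|r_{\pm}|$ and $\re r_{\pm}$ are comparable to $\tau+|\eta|$, which gives
\begin{equation}\label{layer}
\sum_{|\gamma|\leq2}\tau^{2-|\gamma|}\|(1+\tau y)\partial^{\gamma}u^{0}\|\leq C\|g\|_{X_{\tau}}.
\end{equation}
The first assertion follows from~\eqref{layer}, the coercivity of $\widehat Q$ and the trace theorem.

In the coordinates $(s,y)$, the top order coefficients of $Q_{j}^{\zeta}$ and the coefficient of $\zeta$ differ from those of $\widehat Q$ by $O(y)$. The other terms contain at most three derivatives in total. Let $\chi(y)$ be a cutoff to a collar of $\Sigma$, equal to $1$ near $y=0$. By~\eqref{layer}, for $\varphi\in V$,
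\[
\big|Q_{j}^{\zeta}(\chi u^{0},\varphi)-\langle N_{j}^{0}(\zeta)g,\st\varphi\rangle\big|
=\big|Q_{j}^{\zeta}(\chi u^{0},\varphi)-\widehat Q(u^{0},\chi\varphi)\big|
\leq C\tau^{-1}\|g\|_{X_{\tau}}\|\varphi\|_{2,\tau}.
\]
Let $u$ now be the exact solution in $\Omega_{j}$. Choosing $\varphi=u-\chi u^{0}\in H_{0}^{2}(\Omega_{j})$ and using coercivity, we get $\|u-\chi u^{0}\|_{2,\tau}\leq C\tau^{-1}\|g\|_{X_{\tau}}$. Choosing next $\varphi$ in the range of $L_{\tau}$ completes the proof.
\end{proof}

Let $W$ be any open disc with closure in $\Cp=\{\im z>0\}$. Constants may depend on $W$. For large $\Lambda=k^{2}=\kappa^{4}$ and $z=\alpha+i\beta\in W$, we put
\[
\mu=\Lambda z,\qquad\zeta=\frac{\mu^{2}}{q_{1}+\mu b},\qquad t_{l}=\frac{\lambda_{l}}\Lambda,
\]
and
\[
G(z)=(q_{1}+\mu b)N_{1}(\zeta)+N_{2}(\Lambda^{2}),\qquad M(z)=N_{2}(\mu^{2})-N_{2}(\Lambda^{2}).
\]
The operator $M(z)$ is defined at first for $\alpha\neq0$. Since $\zeta/\Lambda\to z/b$ uniformly on $W$, Lemma~\ref{dtn} applies to $N_{1}(\zeta)$ with $\tau\asymp\kappa$. It also applies to $N_{2}(\Lambda^{2})$ with $\tau=k$. As $\|g\|_{X_{k}}\leq\kappa^{3/2}\|g\|_{X_{\kappa}}$, the operator $N_{2}(\Lambda^{2})$ is $O(\kappa^{3})$ from $X_{\kappa}$ to $X_{\kappa}'$. Hence the holomorphic family $G(z)$ is invertible, and
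\begin{equation}\label{ginv}
G(z)^{-1}=(\mu b)^{-1}\big(N_{1}^{0}(\zeta)^{-1}+O(\kappa^{-1})\big):X_{\kappa}'\to X_{\kappa}.
\end{equation}
We study the operator $K(z)=G(z)^{-1}M(z)$ on $X_{\kappa}$. The trace norm is denoted by $\|\cdot\|_{1}$.

\begin{lem}\label{det}
The family $K$ extends meromorphically to $W$, with values in the trace class, and
\begin{equation}\label{kb}
\|K(z)\|\leq\frac C{\kappa|\alpha|},\qquad\|K(z)\|_{1}\leq\frac C{|\alpha|}.
\end{equation}
The function $D_{\Lambda}=\det(I+K)$ satisfies, in the sense of distributions on $W$,
\begin{equation}\label{pl}
\frac1{2\pi}\Delta\log|D_{\Lambda}|=\sum_{\mu\in\operatorname{spec}\cA}\delta_{\mu/\Lambda}-\sum_{l}\delta_{it_{l}},
\end{equation}
where eigenvalues are counted with algebraic multiplicity. On each compact subset of $W$, the $L^{1}$ norm of $\log|D_{\Lambda}|$ and the number of points $\mu/\Lambda$ are $O(\Lambda)$.
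\end{lem}
\begin{proof}
Let $Hg$ be the solution in $\Omega_{2}$ used to define $N_{2}(\Lambda^{2})g$. The solution with parameter $\mu^{2}$ is $Hg-(\mu^{2}-\Lambda^{2})(A+\mu^{2})^{-1}Hg$. Testing it against $Hg'$, we obtain
\begin{equation}\label{fact}
M(z)=(\mu^{2}-\Lambda^{2})\,H^{*}(A+\Lambda^{2})(A+\mu^{2})^{-1}H,
\end{equation}
where $H$ is regarded as an operator from $X_{\kappa}$ to $L^{2}(\Omega_{2})$. This gives the meromorphic extension, whose polar parts have finite rank.

For $f\in L^{2}(\Omega_{2})$, let $\phi=(A+\Lambda^{2})^{-1}f$. Then $\|\phi\|_{4,k}\leq C\|f\|$, and~\eqref{green} gives $(f,Hg)=-\langle\sr\phi,g\rangle$. By~\eqref{trace} and duality,
\begin{equation}\label{hb}
\|Hg\|\leq C\big(|g_{0}|_{-1/2,k}+|g_{1}|_{-3/2,k}\big).
\end{equation}
Therefore
\[
\|H\|^{2}\leq Ck^{-1}\kappa^{-3}=C\kappa^{-5},\qquad
\|H\|_{\mathrm{HS}}^{2}\leq Ck^{-1}\sum_{\eta}(\kappa+|\eta|)^{-3}\leq C\Lambda^{-1}.
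\]
For $t\geq0$ and $z\in W$ we have
\[
\Big|\frac{t^{2}+1}{t^{2}+z^{2}}\Big|\leq C\Big(1+\frac1{|z-it|}\Big)\leq\frac C{|\alpha|}.
\]
These bounds, with~\eqref{ginv} and~\eqref{fact}, prove~\eqref{kb}. Expanding~\eqref{fact} in the basis $(\phi_{l})$, we also get
\[
\|K(z)\|_{1}\leq C\Lambda\sum_{l}\|H^{*}\phi_{l}\|^{2}\Big(1+\frac1{|z-it_{l}|}\Big).
\]
Since $|z|^{-1}$ is locally integrable in the plane,
\begin{equation}\label{logplus}
\int_{W}\log^{+}|D_{\Lambda}|\leq\int_{W}\|K\|_{1}\leq C .
\end{equation}

To prove~\eqref{pl} we use the Gohberg--Sigal multiplicity $\tr\frac1{2\pi i}\oint T^{-1}T'$ of a finitely meromorphic Fredholm family $T$ at a point~\cite{GS}. It is additive under products. For a holomorphic family it is the algebraic multiplicity, and for $I+K$ it is the order of the determinant.

Write the operator $P(\mu)$ of Proposition~\ref{wp} in blocks for the decomposition
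\[
V=\big(H_{0}^{2}(\Omega_{1})\oplus H_{0}^{2}(\Omega_{2})\big)\oplus L_{1}X_{1}.
\]
Since $\zeta\notin(-\infty,0]$, the first diagonal block fails to be invertible only at the points $\mu=i\lambda_{l}$. Its multiplicity there is that of $\lambda_{l}^{2}$ as an eigenvalue of $A$. Its Schur complement is
\[
(q_{1}+\mu b)N_{1}(\zeta)+N_{2}(\mu^{2})=G(I+K).
\]
The triangular factors in the Schur factorization have multiplicity zero, and so has $G$. Thus the order of $D_{\Lambda}$ is the multiplicity of $P$ minus that of the first block. This is~\eqref{pl}.

By~\eqref{weyl}, $W$ contains $O(\Lambda)$ points $it_{l}$. The function
\[
\Lambda^{-1}\Big(\log|D_{\Lambda}(z)|+\sum_{it_{l}\in W}\log|z-it_{l}|\Big)
\]
is subharmonic. By~\eqref{logplus} and the mean value inequality it is locally bounded above, uniformly in $\Lambda$. By~\eqref{kb} it is bounded below at any fixed point with $\alpha\neq0$. It is therefore bounded in $L_{\mathrm{loc}}^{1}(W)$ \cite[Theorem 4.1.9]{Ho}, and so its Laplacian has locally bounded mass. The last assertion follows.
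\end{proof}

\begin{lem}\label{lim}
Let $C_{*}=\sqrt2\,c_{\nu}|\Sigma|\,b^{-1/2}$. For every fixed $z\in W$ with $\alpha\neq0$,
\[
\lim_{\Lambda\to+\infty}\log|D_{\Lambda}(z)|=C_{*}\big(\mathbf 1_{\{\alpha>0\}}-\re(z^{-3/2})\big).
\]
\end{lem}
\begin{proof}
When $\|K\|\leq\frac12$, the series of the logarithm gives
\begin{equation}\label{series}
\big|\log|D_{\Lambda}|-\re\tr K\big|\leq\|K\|\,\|K\|_{1}.
\end{equation}
By~\eqref{kb} it suffices to compute the limit of $\tr K$. Let $M^{\eta}$ be the $2\times2$ diagonal block of $M$ at the Fourier mode $\eta$. By~\eqref{ginv} and the bound $\|M\|_{1}=O(\Lambda)$,
\[
\tr K=(\mu b)^{-1}\sum_{\eta}\tr\big(N_{1}^{0}(\zeta,\eta)^{-1}M^{\eta}\big)+o(1).
\]
Lemma~\ref{dtn}, \eqref{fact} and~\eqref{hb} show that, for $i,j\in\{0,1\}$,
\begin{equation}\label{entries}
|(N_{1}^{0}(\zeta,\eta)^{-1})_{ij}|\leq C(\kappa+|\eta|)^{i+j-3},\qquad
|M_{ji}^{\eta}|\leq C\Lambda^{2}(k+|\eta|)^{-1-i-j}.
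\end{equation}
The terms with $i+j=1$ contribute $O(\kappa^{-1})$ to $\tr K$. Those with $i+j=2$ contribute $O(k^{-1}\log k)$. Only $i=j=0$ remains.

Write $\eta=\kappa\eta'$. Apply Lemma~\ref{dtn} to $N_{2}(\mu^{2})$ and $N_{2}(\Lambda^{2})$, and note that $\sigma p=\sqrt2\,\zeta^{3/4}$ at $\eta=0$. Since $\kappa/k\to0$, we find
\[
k^{-3}M_{00}^{\eta}\longrightarrow\sqrt2\,\big((z^{2})^{3/4}-1\big)
\]
uniformly for bounded $\eta'$. By homogeneity,
\[
(N_{1}^{0}(\zeta,\eta)^{-1})_{00}=\kappa^{-3}(N_{1}^{0}(\zeta/\Lambda,\eta')^{-1})_{00}.
\]
The powers of $\kappa$ combine to $\Lambda^{-1}k^{3}\kappa^{-3}=\kappa^{-1}$. We obtain a Riemann sum in $\eta'$, whose tails are controlled by~\eqref{entries}. Hence
\begin{equation}\label{trlim}
\tr K\longrightarrow\frac{\sqrt2\,((z^{2})^{3/4}-1)}{zb}\,|\Sigma|\,I(z/b),
\qquad
I(\zeta)=\frac1{2\pi}\int_{\R}\frac{\sigma\ud\eta}{p^{2}+2(1-\nu)\eta^{2}p-\nu^{2}\eta^{4}}.
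\end{equation}
The denominator in the integral is the determinant of~\eqref{symbol}.

Scaling and analytic continuation give $I(\zeta)=\zeta^{-1/2}I(1)$. For $\zeta=1$, substitute $\eta^{2}=\sinh t$, so that $p=\cosh t$ and $\sigma^{2}=2e^{t}$, and then $e^{-t}=\cos\vartheta$. This turns $I(1)$ into the integral~\eqref{cnu}. The limit in~\eqref{trlim} is therefore
\[
C_{*}\,z^{-3/2}\big((z^{2})^{3/4}-1\big).
\]
Finally, $z^{-3/2}(z^{2})^{3/4}$ equals $1$ if $\alpha>0$ and equals $i$ if $\alpha<0$.
\end{proof}

We can now finish the proof of the theorem. Let $\Psi\in C_{c}^{\infty}(\Cp)$ satisfy $|\Delta\Psi|\leq C|\alpha|^{5}$. Choose $W$ containing its support, and test~\eqref{pl} against $\Psi$. By~\eqref{kb} there is $C_{1}$ such that $\|K\|\leq\frac12$ for $|\alpha|\geq C_{1}/\kappa$.

The strip $|\alpha|<C_{1}/\kappa$ contributes $O(\kappa^{-5}\Lambda)=o(1)$ to $\int\Delta\Psi\log|D_{\Lambda}|$, by the $L^{1}$ bound of Lemma~\ref{det}. Outside the strip, $\big|\log|D_{\Lambda}|\big|\leq C/|\alpha|$ by~\eqref{kb} and~\eqref{series}, so dominated convergence applies. As $\re(z^{-3/2})$ is harmonic, Lemma~\ref{lim} gives
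\begin{equation}\label{tf}
\sum_{\mu\in\operatorname{spec}\cA}\Psi(\mu/\Lambda)-\sum_{l}\Psi(it_{l})
\longrightarrow\frac{C_{*}}{2\pi}\int_{\{\alpha>0\}}\Delta\Psi
=-\frac{C_{*}}{2\pi}\int_{0}^{+\infty}\partial_{\alpha}\Psi(i\beta)\ud\beta .
\end{equation}

Let $\chi\in C_{c}^{\infty}(0,+\infty)$. For $e\in\{0,1\}$ we take
\[
\Psi_{e}(z)=\theta(\alpha)\sum_{j=0}^{3}\frac{(-1)^{j}\alpha^{2j+e}}{(2j+e)!}\,\chi^{(2j)}(\beta).
\]
Here $\theta$ is a cutoff equal to $1$ near $0$, with support so small that $\Psi_{e}$ is supported in $\{|\alpha|<\beta\}$. The sum telescopes under $\Delta$, so $\Delta\Psi_{e}=O(|\alpha|^{6})$.

For $\mu\in\mathcal S$ write $\mu/\Lambda=\alpha_{\mu}+i\beta_{\mu}$. By Lemma~\ref{det}, there are $O(\Lambda)$ eigenvalues with $\beta_{\mu}$ in a given compact subset of $(0,+\infty)$. All of them satisfy $-C/\kappa\leq\alpha_{\mu}<0$, because $D_{\Lambda}\neq0$ where $\|K\|<1$.

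For $e=0$, \eqref{tf} and~\eqref{weyl} give
\begin{equation}\label{count}
\frac1\Lambda\sum_{\mu\in\mathcal S}\chi(\beta_{\mu})=\frac1\Lambda\sum_{l}\chi(t_{l})+O(\kappa^{-2})
\longrightarrow\frac{|\Omega_{2}|}{4\pi}\int\chi .
\end{equation}
For $e=1$ the function $\Psi_{1}$ vanishes on $i\R$, and~\eqref{tf} gives
\begin{equation}\label{width}
\sum_{\mu\in\mathcal S}|\alpha_{\mu}|\chi(\beta_{\mu})=\frac{C_{*}}{2\pi}\int\chi+o(1)
+O\Big(\kappa^{-2}\sum_{\beta_{\mu}\in\operatorname{supp}\chi}|\alpha_{\mu}|\Big).
\end{equation}
The last sum is $O(\kappa^{3})$ by the preceding bounds. Applying~\eqref{width} with a nonnegative function equal to $1$ on $\operatorname{supp}\chi$ improves this to $O(\kappa)$. So the last term of~\eqref{width} tends to zero.

The measures in~\eqref{count} and~\eqref{width} are positive, so we may replace $\chi$ by the indicator function of $(\frac12,1]$. Summing over dyadic intervals, we obtain
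\[
\#\mathcal S(\Lambda)\sim\frac{|\Omega_{2}|}{4\pi}\,\Lambda,\qquad
\sum_{\mu\in\mathcal S(\Lambda)}(-\re\mu)\sim\frac{C_{*}}{2\pi}\,\Lambda .
\]
The quotient tends to $2C_{*}/|\Omega_{2}|$, which is $\gamma_{*}$ for $q_{2}=1$. The change of time in Section~\ref{s2} gives the general case.

It follows that for every $\gamma>\gamma_{*}$ the half-plane $\re\mu>-\gamma$ contains an unbounded set of eigenvalues. This rules out the bound $\|e^{t\cA}\|\leq Ce^{-\gamma t}$. It also rules out eventual norm continuity, under which the spectrum in each such half-plane is bounded \cite[Theorem II.4.18]{EN}.
\end{proof}

\end{document}
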